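\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\oG}{\overline{\mathcal G}}
\newcommand{\oD}{\overline D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A prisoner's dilemma in First Come First Served\\ matching models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cadas, Doncel, Fourneau and Bu\v{s}i\'c showed that a new edge in the compatibility graph of a dynamic matching model can increase the mean number of waiting items. We ask which classes bear this loss. We consider stable models with Poisson arrivals, no abandonment and the First Come First Served policy. We first prove that, for any graph, adding edges at a class never increases the stationary waiting time of that class, in the hazard rate order. A single new edge is therefore weakly good for both of its endpoints, and it is strictly good for at least one. We then show that a sequence of such additions can make every class worse off. With $n$ classes, the largest factor by which all the mean waiting times can be multiplied simultaneously is between $c\,n/(\log n)^{3/2}$ and $6n$, for a constant $c>0$. This factor remains unbounded when all the arrival rates are equal.
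\end{abstract}

\section{Introduction}

The Braess paradox of road traffic consists of two facts. Each driver has a reason to take the new road, and once they have all taken it, each driver is slower than before. It is thus a prisoner's dilemma, which says more than the deterioration of an average.

In a dynamic matching model, items of $n$ classes arrive at random, and a graph on the classes specifies which pairs are compatible. Under the First Come First Served (FCFS) policy, a new item leaves with the oldest compatible item in the system, and it waits if there is none. Cadas, Doncel, Fourneau and Bu\v{s}i\'c \cite{CDFB} found that adding an edge to the graph can increase the mean total number of waiting items, and they called this a Braess paradox.

Their result concerns an average over the classes, so it gives neither of the two facts above. Take their example, in which the edge $(1,2)$ completes a graph on four nodes. As we will see, the new edge shortens the waits of classes 1 and 2 and lengthens those of classes 3 and 4. This raises two questions. Can an edge hurt one of the two classes that it joins? Can new edges hurt all the classes at once?

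The first question is not settled by saying that a class with more partners has more chances to leave. When $u$ is matched with $v$, the item of class $v$ is no longer available to a third item, which may then take a partner that $u$ needed. Feedback of this kind is what produces the paradox of \cite{CDFB}.

Our contributions are as follows. They concern FCFS models with Poisson arrivals and no abandonment, which are stable before the edges are added.

\begin{itemize}
\item The answer to the first question is no. If all the new edges are incident to a class $u$, the waiting time of $u$ weakly decreases in the hazard rate order, and hence stochastically and in mean. For a single new edge, the mean decreases strictly for at least one endpoint (Theorem~\ref{thm:self}). No saturation assumption is needed.

\item The answer to the second question is yes, by a factor that is nearly linear in the number of classes. For each $n\ge16$, we build a model with $n$ classes in which new edges multiply the mean waiting time of \emph{every} class by at least $n/(4800(\log_2n)^{3/2})$. In any model with $n$ classes, some class loses a factor of at most $6n$ (Theorem~\ref{thm:all}).

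\item Suppose that each class, acting as one player, chooses which of its neighbors to accept, and that instability has infinite cost. Then accepting all of them is a weakly dominant strategy. The outcome can nevertheless be worse for every class than another outcome, by an arbitrary factor, even with equal arrival rates (Corollary~\ref{cor:game}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} defines the model. We revisit the four-node example in Section~\ref{sec:four} and treat arbitrary graphs in Section~\ref{sec:arbitrary}. The models in which all the classes lose are built in Section~\ref{sec:all}. Section~\ref{sec:ext} deals with equal rates and with the game, and Section~\ref{sec:conclusion} lists open questions. The technical proofs are in the appendices.

\section{Related Work}\label{sec:related}

Matching models on non-bipartite graphs were introduced in \cite{MM}. The product form under FCFS is due to \cite{MBM}. Comte \cite{Comte} related it to order-independent loss queues and derived recursive formulas for waiting probabilities and mean waiting times, as well as heavy-traffic limits. The closest work to ours is \cite{CDFB}, which gives sufficient conditions for the paradox, and for its absence, when one independent set is nearly saturated. The paradox was later studied under other greedy policies \cite{BCDF}. In both papers it is defined through the total number of items.

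Gains and losses of individual classes have been computed for small systems with redundant requests in \cite{Gardner}. Bipartite FCFS systems in heavy traffic are analyzed in \cite{HCG}, with a view to customers who choose their class. The authors of \cite{Yan} show that individual agents may hide their flexibility when the policy holds flexible agents in reserve. In our setting a whole class changes its behavior, so that the stationary regime changes with it.

Paradoxes that hurt every user are known in other models. In selfish routing with one commodity and $n$ nodes, the worst factor is $\lfloor n/2\rfloor$ \cite{Rough}. With several commodities, \cite{LRTW} measures the paradox by the smallest loss factor among the commodities, and we borrow this definition. Unbounded losses for all users also occur in load balancing games \cite{KP}. For matching models, we know of no earlier general monotonicity result for the endpoints of a new edge, and of no example in which all the classes lose.

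Three classical ideas lie behind our proofs. We compare two measures by coupling two Markov chains, as in Holley \cite{Holley}. The resulting correlation inequality is analogous to Shepp's XYZ inequality for partial orders \cite{Shepp}. Finally, our construction can be read as a network of springs with one-sided constraints, in the spirit of the mechanical paradox of \cite{CH}.

\section{Model Description}\label{sec:model}

Let $\G=(\V,\xi)$ be a simple graph on $n$ classes. We write $\Ecal(i)$ for the set of neighbors of $i$. Items of class $i$ arrive according to a Poisson process of rate $\alpha_i>0$, independently over the classes. They are matched by FCFS and leave only when matched. For $V\subseteq\V$, we put $\Ecal(V)=\bigcup_{i\in V}\Ecal(i)$ and $|\alpha_V|=\sum_{i\in V}\alpha_i$.

The state is the word $w=w_1\cdots w_q$ listing the classes of the waiting items, oldest first. Its letters form an independent set. The discrete-time model of \cite{CDFB}, with arrival probabilities proportional to $\alpha$, has the same stationary distribution. We call $(\G,\alpha)$ \emph{stable} if
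\begin{equation}\label{eq:stab}
|\alpha_\I|<|\alpha_{\Ecal(\I)}|\qquad\text{for every non-empty independent set }\I .
\end{equation}

\begin{proposition}[\cite{MBM}; Theorems 3 and 4 of \cite{Comte}]\label{prop:pf}
For a connected graph, the process is ergodic if and only if \eqref{eq:stab} holds. Its stationary distribution is then
\[
\pi(w)=\pi_0\prod_{k=1}^q\frac{\alpha_{w_k}}{|\alpha_{\Ecal(\{w_1,\dots,w_k\})}|},
\]
where $\pi_0$ is the probability that the system is empty.
\end{proposition}

We also allow disconnected graphs, whose components evolve independently. In the stationary regime, let $Q_i$ be the number of waiting items of class $i$ and let $Q=\sum_iQ_i$. Let $D_i$ be the waiting time of a typical item of class $i$, which is zero if the item is matched on arrival. By Little's law, $\E[Q_i]=\alpha_i\E[D_i]$.

Throughout, $(\G,\alpha)$ is stable unless we say otherwise, and $\oG$ is obtained from $\G$ by adding one or more edges. The rates are unchanged, so $(\oG,\alpha)$ is stable too. A bar marks the quantities attached to $\oG$. The paradox of \cite{CDFB} is the inequality $\E[\overline Q]>\E[Q]$. We define the \emph{common loss factor}
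\[
B(\G,\oG,\alpha)=\min_{i\in\V}\frac{\E[\oD_i]}{\E[D_i]},
\]
and we let $B_n$ be its supremum over all such triples with $n$ classes. Every class loses exactly when $B(\G,\oG,\alpha)>1$.

\section{Winners and Losers with Four Nodes}\label{sec:four}

Let $\oG$ be the complete graph on $\{1,2,3,4\}$ and let $\G$ be the same graph without the edge $(1,2)$. We take $\alpha=(0.2,\,0.2,\,0.45,\,0.15)$, which is the example of \cite[Section 4]{CDFB} with $\delta=0.05$.

In a complete graph, only one class waits at a time. Proposition~\ref{prop:pf} and Little's law then give
\[
\frac1{\pi_0}=1+\sum_i\frac{\alpha_i}{|\alpha_{\Ecal(i)}|-\alpha_i},
\qquad
\E[D_i]=\frac{\pi_0\,|\alpha_{\Ecal(i)}|}{(|\alpha_{\Ecal(i)}|-\alpha_i)^2}.
\]
These formulas also apply to $\G$ once we merge classes 1 and 2, which have the same neighbors. We obtain $\pi_0=7/54$, $\overline\pi_0=21/134$ and the following values.

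\begin{center}
\begin{tabular}{l|cccc}
 & $\E[D_1]=\E[D_2]$ & $\E[D_3]$ & $\E[D_4]$ & $\E[Q]$\\ \hline
without $(1,2)$ & 1.944 & 7.130 & 0.225 & 4.020\\
with $(1,2)$ & 0.348 & 8.619 & 0.272 & 4.059
\end{tabular}
\end{center}

The two endpoints gain, and their common neighbors both lose the factor $\overline\pi_0/\pi_0=81/67$. In the next section we show that, in every graph, the endpoints never lose and their common neighbors lose exactly the factor $\overline\pi_0/\pi_0$.

\section{Arbitrary Graphs}\label{sec:arbitrary}

A new edge changes both the state space and the denominators of the product form, which makes a direct comparison difficult. We therefore rewrite the product form so that adding an edge becomes a conditioning. Define
\[
K=\{x\in\R^\V: x_i+x_j>0\text{ for all }(i,j)\in\xi\},
\qquad
f(x)=\prod_{i\in\V}\alpha_ie^{-\alpha_ix_i},
\]
and $Z=\int_Kf(x)\,dx$. When $Z$ is finite, let $X$ be a random vector whose law $\nu$ has density $f/Z$ on $K$, and put
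\[
T_i=\min_{j\in\Ecal(i)}X_j .
\]
We write $y^+=\max(y,0)$. The following lemma is a reformulation of Proposition~\ref{prop:pf}, which we use as a tool.

\begin{lemma}\label{lem:cone}
For any graph and any positive rates, $Z$ is finite if and only if $(\G,\alpha)$ is stable. In that case $Z=1/\pi_0$ and, for each class $i$:
\begin{itemize}
\item[(a)] $X_i+T_i$ is exponential with rate $\alpha_i$ and independent of $(X_j)_{j\ne i}$;
\item[(b)] $D_i$ has the same law as $T_i^+$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cone}.
\end{proof}

Since $\overline K\subseteq K$, we have
\begin{equation}\label{eq:cond}
\overline\nu=\nu(\,\cdot\mid\overline K),\qquad
p:=\nu(\overline K)=\overline Z/Z=\pi_0/\overline\pi_0<1 .
\end{equation}
To see that $p<1$, take a new edge $(u,v)$ and the point with $x_u=x_v=-1$ and all other coordinates equal to $2$. It has a neighborhood contained in $K\setminus\overline K$. Note also that $X$ has exponential moments, because \eqref{eq:stab} is an open condition on $\alpha$.

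We can already identify some losers.

\begin{proposition}\label{prop:losers}
For every class $i$ and every $t\ge0$,
\[
\Pb(\oD_i>t)\le\frac{\overline\pi_0}{\pi_0}\,\Pb(D_i>t).
\]
Equality holds if $i$ is adjacent in $\G$ to both endpoints of every new edge.
\end{proposition}
\begin{proof}
Let $\overline T_i$ be the minimum of $X_j$ over the neighbors of $i$ in $\oG$, so that $\overline T_i\le T_i$. By Lemma~\ref{lem:cone} and \eqref{eq:cond},
\[
p\,\Pb(\oD_i>t)=\nu(\overline K\cap\{\overline T_i>t\})\le\nu(T_i>t).
\]
Under the additional assumption, $i$ is not an endpoint of a new edge, so $\overline T_i=T_i$. Moreover, $T_i>t$ forces $X_j>0$ at every endpoint $j$ of a new edge, and hence $X\in\overline K$.
\end{proof}

We now turn to the endpoints. Fix a class $u$. For $s\in\R$, let $K_s\subseteq\R^{\V\setminus\{u\}}$ be the section of $K$ at $x_u=s$, and let
\[
M(s)=\int_{K_s}\prod_{i\ne u}\alpha_ie^{-\alpha_ix_i}\,dx .
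\]
The sets $K_s$ are non-empty, open, convex and increasing in $s$. Since $\int\alpha_ue^{-\alpha_us}M(s)\,ds=Z$, we have $0<M(s)<\infty$ for all $s$. Let $\nu_s$ be the corresponding probability measure on $K_s$. It is the law of the other coordinates given $X_u=s$.

A larger value of $X_u$ may well make another coordinate $X_v$ smaller. The key point is that, in distribution, $X_v$ cannot fall faster than $X_u$ rises.

\begin{lemma}\label{lem:mono}
For every $U\subseteq\V\setminus\{u\}$, the function
\[
r(s)=\nu_s(s+x_v>0\text{ for all }v\in U)
\]
is non-decreasing on $\R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

This leads to our first main result.

\begin{theorem}\label{thm:self}
Let $(\G,\alpha)$ be stable.
\begin{itemize}
\item[(i)] If all the new edges are incident to $u$, then the ratio
\[
\frac{\Pb(\oD_u>t)}{\Pb(D_u>t)},\qquad t\ge0,
\]
is non-increasing in $t$ and at most $1$. In particular, $\E[\oD_u]\le\E[D_u]$.
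\item[(ii)] If $(u,v)$ is the only new edge, then $\E[\oD_u]\le\E[D_u]$ and $\E[\oD_v]\le\E[D_v]$, and at least one of these inequalities is strict.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $U$ be the set of new neighbors of $u$. The function of Lemma~\ref{lem:mono} is then $r=\overline M/M$. Under $\nu$, the density of $X_u$ is $g(s)=\alpha_ue^{-\alpha_us}M(s)/Z$. Under $\overline\nu$ it is $\overline g=rg/p$.

Fix $t\in\R$. If $X_u\le-t$, then $T_u>t$. The part of $K$ where $X_u>-t$ and $T_u>t$ is the product $(-t,\infty)\times K_{-t}$, whose probability is $e^{\alpha_ut}M(-t)/Z=g(-t)/\alpha_u$. Therefore
\[
\nu(T_u>t)=\int_{-\infty}^{-t}g(s)\,ds+\frac{g(-t)}{\alpha_u}>0 .
\]
The same formula for $\oG$ gives
\begin{align*}
p\,\overline\nu(\overline T_u>t)
&=\int_{-\infty}^{-t}r(s)g(s)\,ds+r(-t)\,\frac{g(-t)}{\alpha_u}\\
&=\E_\nu\big[r(\min(X_u,-t))\,\mathbf 1_{\{T_u>t\}}\big].
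\end{align*}
By Lemma~\ref{lem:cone}(a), we can write $X_u=\eta-T_u$ with $\eta$ independent of $T_u$. Hence
\begin{equation}\label{eq:ratio}
\theta(t):=\frac{\overline\nu(\overline T_u>t)}{\nu(T_u>t)}
=\frac1p\,\E_\nu\big[r(\min(\eta-T_u,-t))\;\big|\;T_u>t\big].
\end{equation}
By Lemma~\ref{lem:mono}, the quantity inside the expectation is non-increasing in $T_u$ and in $t$. The conditional law of $T_u$ given $T_u>t$ increases stochastically with $t$, and the conditioning does not affect $\eta$. So $\theta$ is non-increasing on $\R$. Both probabilities in the definition of $\theta$ tend to $1$ as $t\to-\infty$, so $\theta\le1$. For $t\ge0$, Lemma~\ref{lem:cone}(b) shows that $\theta(t)$ is the ratio in the statement.

(ii) The two inequalities follow from (i), applied to $u$ and to $v$. Let $r_u$ and $r_v$ be the corresponding functions $r$. If both were constant, each of $X_u$ and $X_v$ would have the same law under $\overline\nu$ as under $\nu$. This is impossible, because conditioning on the event $\{X_u+X_v>0\}$, of probability $p<1$, strictly increases the mean of $X_u+X_v$.

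Suppose then that $r_u$ is not constant. Since it is monotone and $g$ is positive on $\R$, we have $\inf r_u<\E_\nu[r_u(X_u)]=p$. By \eqref{eq:ratio}, $\theta(t)\le r_u(-t)/p<1$ for all large $t$. Integrating the tails gives $\E[\oD_u]<\E[D_u]$.
\end{proof}

\begin{remark}
One endpoint can be exactly indifferent. Let $\G$ be a triangle containing $u$, with a pendant path of three edges from $u$ to $v$. The six sums $X_i+X_j$, $(i,j)\in\xi$, are linear coordinates on $\R^\V$, so they are independent exponentials under $\nu$. The variable $X_u$ is a function of the three sums on the triangle, and $X_u+X_v$ is a function of the three sums on the path. Thus $r_u$ is constant, and the edge $(u,v)$ does not change the law of $D_u$.
\end{remark}

\section{A Paradox for All the Classes}\label{sec:all}

If $\oG$ is complete and $\G$ misses one edge, Proposition~\ref{prop:losers} shows that $n-2$ classes lose. By Theorem~\ref{thm:self}, a single edge cannot hurt more classes than that. With several edges, each class can be hurt by the edges of the others. Our second main result says that this effect can dominate for all the classes at once.

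\begin{theorem}\label{thm:all}
For every $n\ge16$,
\[
\frac{n}{4800\,(\log_2n)^{3/2}}\le B_n\le6n .
\]
The lower bound is achieved with connected graphs.
\end{theorem}

We have not optimized the constants, and the lower bound exceeds $1$ only for large $n$.

We first describe the construction. Fix an integer $h\ge1$ and let $N=2^{h+1}-1$. Let $\mathcal T$ be the complete binary search tree of depth $h$ on $\{1,\dots,N\}$: each node is larger than the nodes of its left subtree and smaller than those of its right subtree. We use two properties of $\mathcal T$.
\begin{itemize}
\item[(T1)] Any two nodes are at distance at most $2h$, and the nodes $1$ and $N$ are at distance exactly $2h$.
\item[(T2)] For $1\le k<N$, the number $\kappa_k$ of edges $\{j,l\}$ with $j\le k<l$ satisfies $1\le\kappa_k\le h$. Indeed, the tree is connected, and the edges between two consecutive depths span intervals with disjoint interiors.
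\end{itemize}

A \emph{block} has two adjacent classes $a_k$ and $b_k$ for each node $k$ of $\mathcal T$. For each edge $e=\{k,l\}$ of $\mathcal T$, it also has a class $c_e$ adjacent to $b_k$ and $b_l$. Given $\Lambda\ge1$, the rates are
\[
\alpha_{a_k}=\Lambda,\qquad
\alpha_{b_k}=\Lambda+\deg_{\mathcal T}(k),\qquad
\alpha_{c_e}=2 .
\]
The graph $\G$ consists of two blocks, the second one marked with primes, and of the four edges between $\{a_1,b_N\}$ and $\{a_1',b_N'\}$. It is connected and has $6N-2$ classes. We obtain $\oG$ by adding the edges $(a_k,b_{k+1})$ and $(a_k',b_{k+1}')$ for $1\le k<N$. See Fig.~\ref{fig:block}.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,minimum size=9mm,inner sep=0pt}]
\node[fill=black!15] (a1) at (0,0) {$a_1$};
\node (a2) at (2.6,0) {$a_2$};
\node (a3) at (5.2,0) {$a_3$};
\node (b1) at (0,1.6) {$b_1$};
\node (b2) at (2.6,1.6) {$b_2$};
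\node[fill=black!15] (b3) at (5.2,1.6) {$b_3$};
\node (c1) at (1.3,2.9) {$c_{12}$};
\node (c2) at (3.9,2.9) {$c_{23}$};
\draw (a1)--(b1) (a2)--(b2) (a3)--(b3);
\draw (b1)--(c1) (c1)--(b2) (b2)--(c2) (c2)--(b3);
\draw[dashed,thick] (a1)--(b2) (a2)--(b3);
\end{tikzpicture}
\caption{One block for $h=1$. The new edges are dashed. Each shaded class is adjacent to the two shaded classes of the other block.}
\label{fig:block}
\end{figure}

The intuition is the following. Each block is bipartite and its two sides have the same total rate. Its random surplus can only be removed through $a_1$ or $b_N$. In $\G$, the classes $c_e$ spread the surplus over the whole block, so these two exits see it early. In $\oG$, the new edges push a surplus of $a$-items towards $a_N$ and a surplus of $b$-items towards $b_1$, in both cases away from the exit. The exits then act only when the surplus is large, and the block swings between long queues on one side and long queues on the other.

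To make this precise, we let $\Lambda$ tend to infinity. For $z,z'\in\R^N$, put
\[
m=\frac{z_1+z_N}2,\qquad L=z_N-z_1,\qquad
H(z)=\sum_{\{k,l\}\in\mathcal T}|z_k-z_l|,
\]
define $m'$ and $L'$ in the same way from $z'$, and let $R=(L+L')/2$. Let $\mu$ be the probability measure on $\R^{2N}$ with density proportional to
\[
e^{-H(z)-H(z')}\,\mathbf 1_{\{|m|+|m'|<R\}} .
\]
Let $\overline\mu$ be $\mu$ conditioned on $z_1<\dots<z_N$ and $z'_1<\dots<z'_N$.

\begin{lemma}\label{lem:limit}
The model $(\G,\alpha)$ is stable for all $\Lambda\ge1$. As $\Lambda\to\infty$, for each node $k$ and each edge $e=\{k,l\}$ of $\mathcal T$,
\[
\E[D_{a_k}]\to\E_\mu[z_k^+],\quad
\E[D_{b_k}]\to\E_\mu[(-z_k)^+],\quad
\E[D_{c_e}]\to\E_\mu[\min(z_k,z_l)^+].
\]
The same limits hold for $\oG$, with $\overline\mu$ in place of $\mu$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

We now estimate these limits. The vector $z$ is a linear function of $m$ and of its increments along the edges of $\mathcal T$, and similarly for $z'$. Under either measure, given all the increments, $(m,m')$ is uniform on the square $\{|m|+|m'|<R\}$, whose area is $2(R^+)^2$. In particular, $m$ has the conditional density $(R-|y|)^+/R^2$ at $y$. For $0\le d\le R$, this gives the conditional expectations
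\begin{equation}\label{eq:triangle}
\E\,|m|=\frac R3,\qquad
\E[(\pm m-d)^+]=\frac{(R-d)^3}{6R^2}.
\end{equation}

\begin{lemma}\label{lem:before}
For every $k$, we have $\E_\mu|z_k|<5\sqrt h$.
\end{lemma}
\begin{proof}
Let $\E_0$ be the expectation under which the increments along the two trees are independent with density $e^{-|y|}/2$, and let $\|\cdot\|$ be the associated $L^2$ norm. Each increment has second moment $2$ and fourth moment $24$. Under $\mu$, the increments have this law reweighted by $(R^+)^2$.

By (T1), $2R$ is a sum of $4h$ such variables. Hence
\[
\|R\|^2=2h,\qquad
\E_0[R^4]=\Big(3+\frac3{4h}\Big)\|R\|^4\le4\|R\|^4 .
\]
Let $Y=z_k-m=\frac12(z_k-z_1)+\frac12(z_k-z_N)$. By (T1) again, $\|Y\|\le2\sqrt h$. Changing the signs of all the increments preserves their law under $\E_0$, so we may replace the weight $(R^+)^2$ by $R^2$ when we average an even function. By \eqref{eq:triangle} and the Cauchy--Schwarz inequality,
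\[
\E_\mu|z_k|
\le\frac{\E_0\big[R^2(|R|/3+|Y|)\big]}{\E_0[R^2]}
\le2\Big(\frac{\sqrt{2h}}3+2\sqrt h\Big)<5\sqrt h. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:after}
For every $k$ and both signs, we have $\E_{\overline\mu}[(\pm z_k)^+]\ge\dfrac{N-1}{48h}$.
\end{lemma}
\begin{proof}
When $z$ is increasing, $H(z)=\sum_{j<N}\kappa_j(z_{j+1}-z_j)$. Let $\E_1$ be the expectation under which the gaps $z_{j+1}-z_j$ and $z'_{j+1}-z'_j$ are independent exponentials with rates $\kappa_j$. Under $\overline\mu$, the gaps have this law reweighted by $R^2$. By (T2), $\E_1[L]\ge(N-1)/h$.

Since $|z_k-m|\le L/2$, we have $(\pm z_k)^+\ge(\pm m-L/2)^+$. We apply \eqref{eq:triangle} with $d=L/2$, for which $R-d=L'/2$. This gives
\[
\E_{\overline\mu}[(\pm z_k)^+]\ge\frac{\E_1[L'^{\,3}]}{48\,\E_1[R^2]}.
\]
The variables $L$ and $L'$ are positive and have the same law. Thus $\E_1[R^2]\le\E_1[L^2]$ by convexity, and $\E_1[L'^{\,3}]\ge\E_1[L^2]\,\E_1[L]$. The result follows.
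\end{proof}

The upper bound in Theorem~\ref{thm:all} comes from a rough estimate of the total.

\begin{lemma}\label{lem:upper}
For every stable model with $n$ classes and every set of new edges, $\E[\overline Q]\le6n\,\E[Q]$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

To adjust the number of classes, we use the decomposition of \cite[Section 6]{CDFB}. It replaces a class by several non-adjacent copies, which have the same neighbors as that class and share its rate. This amounts to giving its items independent labels that the policy ignores. Each copy therefore has the waiting time distribution of the original class, and the other classes are unaffected. If we decompose a class in both $\G$ and $\oG$, the common loss factor does not change.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Since $\E[Q]=\sum_i\alpha_i\E[D_i]$, the upper bound follows from Lemma~\ref{lem:upper}.

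For the lower bound, note that $\min(z_k,z_l)^+\le|z_k|$, and that $\min(z_k,z_l)=z_{\min(k,l)}$ under $\overline\mu$. By Lemmas~\ref{lem:limit}, \ref{lem:before} and \ref{lem:after} and the symmetry between the blocks, every class $i$ satisfies
\[
\lim_{\Lambda\to\infty}\E[D_i]<5\sqrt h,\qquad
\lim_{\Lambda\to\infty}\E[\oD_i]\ge\frac{N-1}{48h}.
\]
Hence, for all sufficiently large $\Lambda$,
\begin{equation}\label{eq:factor}
B(\G,\oG,\alpha)>\frac{N-1}{240\,h^{3/2}} .
\end{equation}
Given $n\ge16$, choose the largest $h$ such that $6N-2=12\cdot2^h-8\le n$. Then $1\le h\le\log_2n$ and $n<24\cdot2^h-8\le20(N-1)$. We decompose one class to reach exactly $n$ classes, and \eqref{eq:factor} gives the bound.
\end{proof}

\section{Extensions}\label{sec:ext}

The rates in our construction are very unequal. This can be avoided at the price of more classes.

\begin{proposition}\label{prop:uniform}
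For every $C>1$, there are connected graphs $\G\subset\oG$ on the same classes, both stable when all the rates are equal to $1$, whose common loss factor for these rates exceeds $C$.
\end{proposition}
\begin{proof}
Choose $h$ so that the right-hand side of \eqref{eq:factor} exceeds $C$, and then an integer $\Lambda$ for which \eqref{eq:factor} holds. All the rates are integers. In both graphs, decompose each class $i$ into $\alpha_i$ copies of rate $1$.
\end{proof}

We finally let the classes choose the graph. Fix a stable model $(\oG,\alpha)$. Each class announces the subset of its neighbors in $\oG$ that all of its items accept. An edge is active if its two endpoints accept each other, and FCFS is run on the graph of active edges. The cost of a class is its mean waiting time if this graph is stable. Otherwise, by convention, all the costs are infinite.

\begin{corollary}\label{cor:game}
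This game has the following properties.
\begin{itemize}
\item[(i)] For each class, accepting all its neighbors is a best response to any announcements of the other classes.
\item[(ii)] If the active graph is stable, then activating any further edge is weakly profitable for both of its endpoints, and strictly profitable for at least one.
\item[(iii)] For every $C>1$, there is such a game, with equal rates, in which the cost of every class when everyone accepts all neighbors is more than $C$ times its cost under another profile of announcements.
\end{itemize}
\end{corollary}
\begin{proof}
When a class $u$ switches to accepting all its neighbors, the active graph can only gain edges incident to $u$. If it was unstable, the cost of $u$ was infinite. If it was stable, Theorem~\ref{thm:self}(i) applies. This proves (i). Part (ii) is Theorem~\ref{thm:self}(ii). For (iii), take the graphs of Proposition~\ref{prop:uniform} and the profile in which each class accepts its neighbors in $\G$.
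\end{proof}

Since an edge needs two consents, the game can have other Nash equilibria. By (i) and (ii), however, $\oG$ is the only outcome with finite costs that is pairwise stable in the sense of Jackson and Wolinsky \cite{JW}. In the examples of (iii), the new edges can be proposed one at a time and in any order. No class ever has a reason to refuse an edge of its own, and at the end every class waits on average more than $C$ times longer.

\section{Conclusions}\label{sec:conclusion}

Stable FCFS matching models can exhibit both parts of the Braess paradox. A class never lengthens its own waiting time by becoming more flexible. When many classes do so, all of them can lose, by a factor that is linear in the number of classes up to a power of the logarithm.

Several questions remain. We have not closed the gap of order $(\log n)^{3/2}$ in Theorem~\ref{thm:all}. Our examples are large, and we do not know the smallest number of classes, or of new edges, with which every class can lose. Theorem~\ref{thm:self} only shows that the new edges cannot all share an endpoint. Finally, the proof of that theorem relies on the product form, and it would be useful to know whether the conclusion holds for other policies, such as Match the Longest.

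\appendix

\section{Proof of Lemma~\ref{lem:cone}}\label{app:cone}

Suppose first that $|\alpha_\I|\ge|\alpha_{\Ecal(\I)}|$ for some non-empty independent set $\I$. The vector $d=\mathbf 1_{\Ecal(\I)}-\mathbf 1_\I$ satisfies $d_i+d_j\ge0$ on every edge, and $\sum_i\alpha_id_i\le0$. A small ball in $K$ and its translates by $d,2d,\dots$ are disjoint subsets of $K$, on which the integrals of $f$ form a non-decreasing sequence. Hence $Z=\infty$.

Suppose now that the model is stable. The process and the integral both factor over the components of $\G$, so we may assume that $\G$ is connected.

Take a state $w=w_1\cdots w_q$ and times $t_1>\dots>t_q>t_{q+1}=0$. Let $y_j=\max\{t_k:w_k\in\Ecal(j)\}$, with $\max\emptyset=0$. Exchanging the sums, we find
\[
\sum_{k=1}^q|\alpha_{\Ecal(\{w_1,\dots,w_k\})}|\,(t_k-t_{k+1})=\sum_{j\in\V}\alpha_jy_j .
\]
Proposition~\ref{prop:pf} can thus be written as
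\[
\frac{\pi(w)}{\pi_0}=\int_{t_1>\dots>t_q>0}\ \prod_{k=1}^q\alpha_{w_k}\prod_{j\in\V}e^{-\alpha_jy_j}\,dt .
\]

Fix an independent set $\I$ and integers $q_i\ge1$ for $i\in\I$, and put $q_j=0$ for $j\notin\I$. Up to ties, a word with these letter counts together with its decreasing times is the same thing as a decreasing sequence of $q_i$ times for each $i\in\I$. The $y_j$ depend only on the largest time $\tau_i$ of each class, and $y_j=0$ for $j\in\I$. Summing over the words and integrating out the other times gives
\[
\frac{\Pb(Q_i=q_i\ \forall i)}{\pi_0}
=\int_{(0,\infty)^\I}\prod_{i\in\I}\alpha_i\frac{(\alpha_i\tau_i)^{q_i-1}}{(q_i-1)!}\prod_{j\notin\I}e^{-\alpha_jy_j}\,d\tau .
\]
Put $x_i=-\tau_i$ for $i\in\I$, and write $e^{-\alpha_jy_j}=\int_{y_j}^\infty\alpha_je^{-\alpha_jx_j}dx_j$ for $j\notin\I$. Up to a null set, $x$ then ranges over the set $K(\I)$ of points of $K$ whose negative coordinates are exactly those in $\I$. Therefore
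\begin{equation}\label{eq:counts}
\frac{\Pb(Q_i=q_i\ \forall i)}{\pi_0}
=\int_{K(\I)}f(x)\prod_{i\in\I}e^{-\alpha_i|x_i|}\frac{(\alpha_i|x_i|)^{q_i-1}}{(q_i-1)!}\,dx .
\end{equation}
This also holds for $\I=\emptyset$, where both sides equal $1$. The negative coordinates of a point of $K$ form an independent set, so the sets $K(\I)$ partition $K$. Summing \eqref{eq:counts} over all counts gives $Z=1/\pi_0<\infty$.

Given the other coordinates, the only constraint on $X_i$ is $X_i>-T_i$. This proves (a).

By \eqref{eq:counts}, we can generate $Q_i$ from $X$ as follows: it is $0$ if $X_i\ge0$, and it is one plus a Poisson variable of mean $\alpha_i|X_i|$ otherwise. By (a), given $T_i$, the variable $X_i$ is distributed as the first point of a Poisson process of rate $\alpha_i$ on $(-T_i,\infty)$. Thus $Q_i$ is distributed as the number of negative points of that process, and
\begin{equation}\label{eq:pgf}
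\E[\zeta^{Q_i}]=\E\big[e^{-\alpha_i(1-\zeta)T_i^+}\big],\qquad0\le\zeta\le1 .
\end{equation}

We conclude with the distributional form of Little's law \cite{KS}. It applies to a class with Poisson arrivals in a stationary ergodic system, when its items leave in their order of arrival and the time that an item spends in the system does not depend on later arrivals of that class. It states that $\E[\zeta^{Q_i}]=\E[e^{-\alpha_i(1-\zeta)D_i}]$.

The first condition holds under FCFS. For the second, consider a waiting item of class $i$. As long as it waits, later items of class $i$ join the queue, and any compatible arrival is matched with this item or an older one. These later items therefore have no effect before it leaves. Comparing with \eqref{eq:pgf}, we see that the Laplace transforms of $D_i$ and $T_i^+$ agree on $[0,\alpha_i]$. This proves (b).

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

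Fix $s\in\R$ and $\varepsilon>0$. We regard $\nu_s$ as a measure on the points of $K$ with $x_u=s$, and similarly for $\nu_{s+\varepsilon}$.

Consider the following Markov chain on $K$. At each step, choose $i\ne u$ uniformly, draw an independent exponential variable $\eta$ of rate $\alpha_i$, and replace $x_i$ by
\begin{equation}\label{eq:gibbs}
\eta-\min_{j\in\Ecal(i)}x_j .
\end{equation}
The coordinate $x_u$ never changes, and each step resamples one coordinate from its conditional law. The chain is therefore reversible with respect to $\nu_s$ and with respect to $\nu_{s+\varepsilon}$.

Let $x^0$ have law $\nu_s$ and let $y^0=x^0+\varepsilon\mathbf 1$. Then $y^0\in K$ and $y^0_u=s+\varepsilon$. We run two chains $(x^k)$ and $(y^k)$ from these points, with the same choices of $i$ and $\eta$. The expression \eqref{eq:gibbs} is $1$-Lipschitz for the supremum norm, so by induction
\[
\max_{i\in\V}|x_i^k-y_i^k|\le\varepsilon\qquad\text{for all }k .
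\]
In particular, $s+\varepsilon+y_v^k\ge s+x_v^k$ for every $v$. Since $x^k$ has law $\nu_s$, we get
\begin{equation}\label{eq:couple}
r(s)\le\Pb(s+\varepsilon+y^k_v>0\text{ for all }v\in U).
\end{equation}

It remains to show that the law of $y^k$ converges to $\nu_{s+\varepsilon}$ in total variation. A translation multiplies $f$ by a constant. The law of $y^0$ is thus $\nu_{s+\varepsilon}$ conditioned on a set of positive measure, and it has a bounded density $\varphi$ with respect to $\nu_{s+\varepsilon}$.

In $L^2(\nu_{s+\varepsilon})$, let $P_i$ be the conditional expectation given the coordinates other than $i$, and let $P$ be the average of the $P_i$ over $i\ne u$. By reversibility, $y^k$ has density $P^k\varphi$. Each $P_i$ is an orthogonal projection, so $P$ is self-adjoint with spectrum in $[0,1]$. By the spectral theorem, $P^k\varphi$ converges in $L^2$ to the projection of $\varphi$ on the functions fixed by $P$.

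If $P\psi=\psi$, then $\|\psi\|^2$ is the average of the $\|P_i\psi\|^2$, and hence $P_i\psi=\psi$ for all $i\ne u$. On any open box contained in $K_{s+\varepsilon}$, the function $\psi$ is then almost everywhere independent of each coordinate, so it is almost everywhere constant. As $K_{s+\varepsilon}$ is open and connected, $\psi$ is constant. Thus $P^k\varphi\to1$ in $L^2$, and also in $L^1$. Letting $k\to\infty$ in \eqref{eq:couple} gives $r(s)\le r(s+\varepsilon)$.

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

In the first block, we change variables by
\[
x_{b_k}=z_k,\qquad
x_{a_k}=-z_k+s_k/\Lambda,\qquad
x_{c_e}=-\min(z_k,z_l)+t_e\quad(e=\{k,l\}),
\]
and we do the same with primes in the second block. The Jacobian is constant. Since $\sum_k\deg_{\mathcal T}(k)z_k=\sum_{\{k,l\}\in\mathcal T}(z_k+z_l)$, the contribution of the first block to $\sum_i\alpha_ix_i$ is
\[
\sum_ks_k+2\sum_et_e+H(z).
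\]
In the new variables, $f$ is therefore proportional to
\[
F=\exp\Big(-\sum_k(s_k+s_k')-2\sum_e(t_e+t_e')-H(z)-H(z')\Big),
\]
which does not depend on $\Lambda$.

The edges of $\G$ inside the blocks require that all the variables $s_k,s_k',t_e,t_e'$ be positive. The edges $(b_N,b_N')$, $(b_N,a_1')$, $(a_1,b_N')$ and $(a_1,a_1')$ require, respectively,
\begin{align*}
R+m+m'&>0, & R+m-m'+s_1'/\Lambda&>0,\\
R-m+m'+s_1/\Lambda&>0, & R-m-m'+(s_1+s_1')/\Lambda&>0 .
\end{align*}
The new edges require $z_{k+1}-z_k+s_k/\Lambda>0$ for $k<N$, and the same with primes.

For all $\Lambda\ge1$, both $K$ and $\overline K$ thus correspond to subsets of the region $\Omega$ where all the $s_k,s_k',t_e,t_e'$ are positive and $|m|+|m'|<R+s_1+s_1'$. We take $m$, $m'$ and the increments along the two trees as coordinates for $(z,z')$. The function $F$ decays exponentially in every variable other than $m$ and $m'$, and on $\Omega$ these two are bounded by a linear function of the others. So $F$ times any function of polynomial growth is integrable on $\Omega$. In particular $Z<\infty$, and the model is stable by Lemma~\ref{lem:cone}. This also shows that $\mu$ is well defined.

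As $\Lambda\to\infty$, the indicator of the four constraints between the blocks converges almost everywhere to that of $\{|m|+|m'|<R\}$. The indicator of the new constraints converges almost everywhere to that of the set where $z$ and $z'$ are increasing.

In either graph, $T_i>-x_i$ for every class $i$, and $a_k$ is adjacent to $b_k$. The neighbors of $c_e$ are the same in both graphs. Hence, in both cases,
\[
z_k-\frac{s_k}\Lambda<T_{a_k}\le z_k,\qquad
-z_k<T_{b_k}\le-z_k+\frac{s_k}\Lambda,\qquad
T_{c_e}=\min(z_k,z_l).
\]
By Lemma~\ref{lem:cone}(b), the mean waiting time of class $i$ is the ratio of the integrals of $T_i^+F$ and of $F$ over the relevant region. Dominated convergence applies to both integrals. In the limit, the variables $s_k,s_k',t_e,t_e'$ factor out, and we obtain the stated expectations under $\mu$ and $\overline\mu$.

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

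For a non-empty independent set $\I$, let $\rho(\I)=|\alpha_\I|/|\alpha_{\Ecal(\I)}|$. Let $\rho<1$ be the maximum of these ratios in $\G$, and $\overline\rho$ their maximum in $\oG$. Independent sets of $\oG$ are independent in $\G$, and their neighborhoods are at least as large in $\oG$. Hence $\overline\rho\le\rho$.

The formula for the mean number of items in \cite[Section 5]{CDFB} reads
\[
\E[Q]=\frac{\sum_\sigma\omega_\sigma\sum_{l=1}^{|\sigma|}\big(1-\rho(\{\sigma_1,\dots,\sigma_l\})\big)^{-1}}{1+\sum_\sigma\omega_\sigma},
\]
where $\sigma$ ranges over the ordered non-empty independent sets and the $\omega_\sigma$ are positive weights. Applied to $\oG$, it gives
\begin{equation}\label{eq:up}
\E[\overline Q]\le\frac n{1-\overline\rho}\le\frac n{1-\rho}.
\end{equation}

We now bound $\E[Q]$ from below. Take $\I$ with $\rho(\I)=\rho$, and put
\[
Y=\sum_{i\in\I}Q_i-\sum_{j\in\Ecal(\I)}Q_j,\qquad p_k=\Pb(Y=k).
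\]
Each arrival changes $Y$ by at most one. An arrival in $\I$ always increases $Y$, whether it waits or is matched. Only an arrival in $\Ecal(\I)$ can decrease $Y$. Balancing the stationary flows between $\{Y\le k\}$ and $\{Y>k\}$ gives $p_{k+1}\ge\rho\,p_k$ for every integer $k$. Summing the resulting geometric series, we get $p_k\le1-\rho$.

Let $\gamma$ be uniform on $[-\frac12,\frac12]$ and independent of $Y$. Then $Y+\gamma$ has a density bounded by $1-\rho$, so $\E|Y+\gamma|\ge1/(4(1-\rho))$. Since $|Y|\le Q$ and $\E|\gamma|=1/4$,
\[
\frac1{1-\rho}\le4\,\E[Q]+1 .
\]
Every arrival changes the parity of $Q$, so $Q$ is odd with probability $1/2$, and $\E[Q]\ge1/2$. Therefore $1/(1-\rho)\le6\,\E[Q]$. Together with \eqref{eq:up}, this proves the lemma.

\end{document}
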